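# On non-split rounds in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The split closures of a rational polyhedron converge to its mixed integer hull, and the integral lattice-free closures reach it. We ask how many rounds of the second kind are needed if rounds of the first kind are free. With $m$ integer variables the worst case is exactly $m-1$. This requires exponentially long data: among polyhedra of encoding size at most $\sigma$, the worst case is $\Theta(\log\sigma)$. The reason is that every full-dimensional lattice-free polytope whose vertices have denominators at most $q$ is a section, through the interior, of an integral lattice-free polytope with $\log_2\log_2 q+O(1)$ more dimensions. This bound is optimal up to the additive constant. We also deduce that one integral lattice-free closure gives the hull after $O(\log\sigma)$ integer variables fixed to zero are added, and that two closures give the hull of every rational mixed 0/1 polyhedron.

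**Keywords** Cutting planes · Lattice-free polyhedra · Mixed integer programming · Rank · Split cuts

**Mathematics Subject Classification** 90C11 · 90C10 · 52B20

## 1 Introduction

Split cuts suffice to solve pure integer programs, but in the presence of continuous variables they may only approach the solution. Del Pia and Weismantel [15] identified a class of cuts that restores finite convergence. We begin with the definitions needed to state their result.

Given a rational polyhedron $P\subseteq\mathbb R^{m+n}$ with $m\ge 1$, we write its points as $(x,y)$ and set $P_I:=\operatorname{conv}(P\cap(\mathbb Z^m\times\mathbb R^n))$. A polyhedron in $\mathbb R^m$ is *integral* if it is the convex hull of its integral points, and *lattice-free* if its relative interior contains none. Let $\mathcal I_m$ be the family of $m$-dimensional integral lattice-free polyhedra in $\mathbb R^m$. It contains the *splits* $\{x:\beta\le ax\le\beta+1\}$, where $a\in\mathbb Z^m$ is primitive and $\beta\in\mathbb Z$.

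We write inequalities as $\ell\le 0$, with $\ell$ an affine function of $(x,y)$. Such an inequality *holds on $P$ over* $X\subseteq\mathbb R^m$ if it is valid for $\{(x,y)\in P:x\in X\}$. For $L\in\mathcal I_m$, it is an *$L$-cut* for $P$ if it holds on $P$ over $\mathbb R^m\setminus\operatorname{int}L$. Imposing all $L$-cuts for all splits $L$ gives the *split closure* $\mathcal S(P)$. Imposing them for all $L\in\mathcal I_m$ gives the *integral lattice-free closure* $\mathcal L(P)$. (In [15] lower-dimensional $L$ are also allowed, but they cut off nothing.)

**Theorem 1** ([9, 15]) *Let $P$ be a rational polyhedron.*

(i) *$\mathcal S(P)$ and $\mathcal L(P)$ are rational polyhedra.*

(ii) *If $\ell\le0$ is valid for $P_I$ and $\epsilon>0$, then $\ell\le\epsilon$ is valid for some $\mathcal S^i(P)$. If $P_I=\emptyset$, then some $\mathcal S^i(P)$ is empty.*

(iii) *$\mathcal L^k(P)=P_I$ for some $k$.*

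For polytopes, (ii) is due to Owen and Mehrotra [20]. We call the least $k$ in (iii) the *rank* of $P$.

By (ii), split cuts do all but an arbitrarily small part of the work. One may therefore hope that, after enough split rounds, one round of the other cuts finishes it. The proof of (iii) does not give this, since it nests such rounds in an induction on the dimension of a face. To see whether the nesting is real, consider all sequences
$$P=R_0,\ R_1,\ \dots,\ R_t=P_I$$
in which each step applies either $\mathcal S$ or $\mathcal L$. We define the *depth* of $P$ as the least number of applications of $\mathcal L$ in such a sequence. The depth is at most the rank.

Earlier work tells depth zero from positive depth. Cook et al. [9] gave the first polytope of positive depth. Dey and Louveaux [16] and Basu et al. [6] determined which intersection cuts have finite split rank. Del Pia [14], whose paper is the closest to ours, characterized the inequalities that are reached in finitely many steps by any given family of lattice-free polyhedra containing the splits. If arbitrary lattice-free disjunctions are allowed, one round suffices [12, 18].

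Quantitative results mostly concern splits. In the pure integer case, Bhardwaj and Narayanan [7] recently bounded the split rank by a polynomial in the encoding size. Mixed 0/1 polyhedra have split rank at most $m$ [5], this is tight [10], and linearly many rounds are still needed with $t$-branch splits for fixed $t$ [13]. We know of no published polyhedron of depth greater than one or of rank greater than two.

Our main result is that the largest depth with $m$ integer variables is exactly $m-1$, while the largest depth with encoding size at most $\sigma$ is $\Theta(\log\sigma)$. More precisely, call $P$ *$\Delta$-described* if it is defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $\Delta$, where $\Delta\geq2$. The largest depth of a $\Delta$-described polyhedron with $m$ integer and at most $n\ge1$ continuous variables lies between
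$$\min\{m-1,\ \lfloor\log\log\Delta\rfloor\}\quad\text{and}\quad\min\{m-1,\ \log\log\Delta+5\log(m+n+4)+4\}.\tag{1}$$

The logarithmic bound comes from a geometric fact, proved in Sect. 2: in a few more dimensions, integral lattice-free polyhedra can imitate any rational one. In Sect. 3 we derive the upper bounds on the depth. In Sect. 4 we show that the rank itself is often constant. It is at most one if the integer variables satisfy $\log\log\Delta+O(\log(m+n+1))$ independent equations on $P$. It is at most two if a similar number of them are binary, or if all of them are. Sect. 5 contains the lower bounds, and Sect. 6 the proofs of the technical lemmas. These results concern closures. They give no efficient separation procedure, and we do not bound the number of split rounds used in Sect. 3.

All polyhedra and inequalities below are rational. Logarithms are to base 2, encoding size is as in [22], and we abbreviate
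$$r:=m+n+4.$$
The *denominator* of a rational vector $v$ is the least positive integer $q$ such that $qv$ is integral. If a polyhedron equals $\operatorname{conv}V+\operatorname{cone}W$ with $V,W$ finite, we call the elements of $V$ and $W$ its *generators*.

## 2 Sections of integral lattice-free polyhedra

The Sylvester sequence is defined by $s_1=2$ and $s_{k+1}=s_1\cdots s_k+1$. By induction,
$$1-\sum_{i=1}^{k}\frac1{s_i}=\prod_{i=1}^k\frac1{s_i}=\frac1{s_{k+1}-1},\qquad 2^{2^{k-2}}<s_k\le 2^{2^{k-1}}.\tag{2}$$
We use the following *fiber rule* [21, Theorem 6.8]. A point $(u,z)$ is in the relative interior of a convex set if and only if $z$ is in the relative interior of its projection and $u$ is in the relative interior of its fiber over $z$.

**Theorem 2** *Let $k\ge1$, and let $K=\operatorname{conv}V+\operatorname{cone}W\subseteq\mathbb R^m$ be a lattice-free polyhedron whose affine hull $A$ contains an integral point and has dimension at most $m-k$. If every $v\in V$ has denominator at most $s_k$, then there is $L\in\mathcal I_m$ with*
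$$L\cap A=K\qquad\text{and}\qquad(\operatorname{int}L)\cap A=\operatorname{relint}K.$$
*If $K$ is bounded, $L$ can be taken bounded.*

By (2), codimension $\lceil\log\log q\rceil+2$ suffices for denominators up to $q\geq2$. The dimension of $K$, the number of generators and their common denominator play no role.

The proof uses one new dimension to give all generators the same denominator. It then removes that denominator by a simplex of the kind introduced by Zaks et al. [24]. The statement resembles the theorem of Haase and Melnikov [17] that every integral polytope is a face of a reflexive one. Codenotti and Santos [8] pass from rational to integral lattice-free polytopes in a different way, by direct sums.

*Proof* Increasing $k$, we assume $d:=\dim A=m-k$. Write the points of $\mathbb R^m$ as $(u,t,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^{k-1}$. Affine unimodular transformations preserve denominators, so we may assume $A=\mathbb R^d\times\{0\}\times\{\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. We regard $K$ as a subset of $\mathbb R^d$.

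Let $M:=s_k-1$. For $v\in V$ choose an integer $q_v$ with $2\le q_v\le s_k$ and $q_vv\in\mathbb Z^d$. In $\mathbb R^{d+1}$ define
$$B:=\operatorname{conv}\big(\{(0,-1)\}\cup\{(Mq_vv,\ q_v-1):v\in V\}\big),\quad C:=\operatorname{cone}W\times\{0\},\quad K':=\tfrac1MB+C.$$
The polytope $B$ is integral. The points of $\frac1MB$ are
$$\Big(\sum_v\mu_vq_vv,\ \ \frac1M\Big(\sum_v\mu_vq_v-1\Big)\Big),\qquad \mu\ge0,\quad\sum_v\mu_v\le1.$$
Substituting $\lambda_v=\mu_vq_v$ shows that the fiber of $K'$ over $t=0$ is $K$. The range of $t$ on $K'$ is a subinterval of $[-1,1]$ with $0$ in its interior. Hence $K'$ has dimension $d+1$, and by the fiber rule its interior points with $t\in\mathbb Z$ form the set $\operatorname{int}K\times\{0\}$.

If $k=1$, then $M=1$ and we take $L:=K'$. Otherwise let
$$L:=\operatorname{conv}\big((B\times\{0\})\cup\{(0,0,s_ie_i):1\le i\le k-1\}\big)+(C\times\{0\}).$$
This polyhedron is integral. Its projection onto the $z$-space is the simplex $\Sigma=\{z\ge0:\sum_i z_i/s_i\le1\}$, and its fiber over $z\in\Sigma$ is $(1-\sum_iz_i/s_i)B+C$.

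By (2), $\mathbf 1\in\operatorname{int}\Sigma$ and the fiber over $\mathbf 1$ is $K'$. In particular $\dim L=m$. Since $1/s_i\ge1/M$ for $i<k$, no other integral point lies in $\operatorname{int}\Sigma$. By the fiber rule, the interior points of $L$ with $(t,z)$ integral form the set $\operatorname{int}K\times\{0\}\times\{\mathbf 1\}$. As $K$ is lattice-free, so is $L$. ∎

The next lemma limits what such constructions can achieve. It is an explicit form of an argument of Nill and Ziegler [19], and is proved in Sect. 6.

**Lemma 1** *Let $m\ge2$, and let $L\in\mathcal I_m$ contain $p$ and $p+s_me_i$ for some $p\in\mathbb Z^m$. Then $L+\mathbb Re_i\in\mathcal I_m$.*

It follows that Theorem 2 is optimal up to two dimensions. Let $m=k+2$ and $N=s_{k+2}$, and let $K$ be the triangle with vertices $0$, $Ne_1$ and $\frac N{N-1}e_2$. It is lattice-free, and its denominators are less than $s_{k+2}$. If a polyhedron $L$ as in Theorem 2 existed, then $L+\mathbb Re_1$ would be lattice-free by Lemma 1. But $\frac12e_1+e_2\in\operatorname{relint}K$, so $e_2$ would be in its interior.

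## 3 Logarithmic depth

Until Theorem 3 we assume $P_I\neq\emptyset$. A *relaxation* is a polyhedron $R$ with $P_I\subseteq R\subseteq P$, so that $R_I=P_I$. For an inequality $\ell\le0$ valid for $P_I$, let
$$G(\ell):=\operatorname{proj}_x\{(x,y)\in P_I:\ell(x,y)=0\}.$$
This is an integral polyhedron, possibly empty.

The next four statements adapt the proofs of Lemma 10 and Theorem 4 in [15], which build on [18]; see also [14]. In all four, $\ell\le0$ is valid for $P_I$.

**Observation 2** *Suppose that $G(\ell)\ne\emptyset$ and that $ax\le\beta$ is valid for $G(\ell)$. For small $\epsilon>0$, let $\ell':=\ell+\epsilon(ax-\beta)$. Then $\ell'\le0$ is valid for $P_I$, and $G(\ell')=\{x\in G(\ell):ax=\beta\}$.*

*Proof* Fix generators of $P_I$, and evaluate only linear parts on the ray generators. On a generator where $\ell$ is negative, so is $\ell'$ for small $\epsilon$. The other generators generate the face of $P_I$ defined by $\ell$, and on this face $\ell'=\epsilon(ax-\beta)\le0$. ∎

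**Observation 3** *If a face $H$ of $G(\ell)$ is not lattice-free, then $\ell\le0$ holds on $P$ over $H$.*

*Proof* Suppose that $(x,y)\in P$, $x\in H$ and $\ell(x,y)>0$. An integral point of $\operatorname{relint}H$ can be written as $\lambda x+(1-\lambda)x'$ with $x'\in H$ and $0<\lambda<1$. Choose $(x',y')\in P_I$ with $\ell(x',y')=0$. Then $\lambda(x,y)+(1-\lambda)(x',y')$ lies in $P_I$ and violates $\ell\le0$, a contradiction. ∎

**Lemma 4** *If $\ell\le0$ holds on a relaxation $R$ over $G(\ell)$, then it is valid for some $\mathcal S^i(R)$.*

*Proof* If $G(\ell)=\emptyset$, then the maximum of $\ell$ on $P_I$ is negative and Theorem 1(ii) applies. Otherwise pick a rational $\bar x\in\operatorname{relint}G(\ell)$. We have $\max\{\ell(\bar x,y):(\bar x,y)\in R\}=0$. By linear programming duality there is a rational vector $u$ with
$$\ell(x,y)\le u(x-\bar x)\quad\text{for all }(x,y)\in R.$$
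If $u=0$ we are done. Otherwise let $a$ be the primitive integral vector that is a positive multiple of $u$, and let $\beta:=a\bar x$. Then $\ell\le0$ holds on $R$ over $\{x:ax\le\beta\}$.

The displayed inequality shows that $ax\ge\beta$ on $G(\ell)$. Equality holds at the relative interior point $\bar x$, and hence on all of $G(\ell)$. Since $G(\ell)$ contains an integral point, $\beta\in\mathbb Z$. By Observation 2 and Theorem 1(ii), there are $\epsilon>0$ and $i$ such that $\ell+\epsilon(ax-\beta)\le\epsilon$ is valid for $\mathcal S^i(R)$. So $\ell\le0$ holds on $\mathcal S^i(R)$ over $\{x:ax\ge\beta+1\}$ as well, and it is valid for $\mathcal S^{i+1}(R)$. ∎

**Lemma 5** *Let $G$ be a nonempty face of $G(\ell)$, and let $L\in\mathcal I_m$ contain $G$. Suppose that $\ell\le0$ holds on a relaxation $R$ over $G\setminus\operatorname{int}L$. Then, for all large $i$, it holds on $\mathcal L(\mathcal S^i(R))$ over $G$. If $L$ is a split, the same is true of $\mathcal S^{i+1}(R)$.*

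*Proof* By Observation 2 we can modify $\ell$, without changing it over $G$, so that $G(\ell)=G$. Let $a_jx\le\beta_j$, $j\in J$, be the facet inequalities of $L$. For small $\epsilon>0$ put $\ell_j:=\ell+\epsilon(a_jx-\beta_j)$.

By Observation 2, $\ell_j\le0$ is valid for $P_I$, we have $G(\ell_j)\subseteq G\setminus\operatorname{int}L$, and $\ell_j=\ell$ over $G(\ell_j)$. By Lemma 4, all the inequalities $\ell_j\le0$ are valid for $\mathcal S^i(R)$ when $i$ is large. If $(x,y)\in\mathcal S^i(R)$ and $x\notin\operatorname{int}L$, then $a_jx\ge\beta_j$ for some $j$, and so $\ell(x,y)\le\ell_j(x,y)\le0$. Thus $\ell\le0$ is an $L$-cut for $\mathcal S^i(R)$. ∎

If $L$ is a cylinder over $G$, as in [15], then Lemma 5 requires all proper faces of $G$ to have been treated first. Our plan is to enlarge $G$ to a non-integral polyhedron for which Observation 3 already gives the hypothesis, and then to apply Theorem 2.

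For an integer $U\ge2$, we say that $P_I$ is *$U$-generated* if it has generators whose $x$-parts are integral vectors in $[-U,U]^m$. This holds, for example, if $P\subseteq[-U,U]^m\times\mathbb R^n$. The following two lemmas are proved in Sect. 6.

**Lemma 6** *Let $G\subseteq\mathbb R^m$ be a nonempty lattice-free polyhedron with integral generators in $[-U,U]^m$. There is a lattice-free polyhedron $K=\operatorname{conv}V+\operatorname{cone}W$ with $G\subseteq K\subseteq\operatorname{aff}G$ such that*

(i) *every $v\in V$ has denominator at most $((m+1)U)^{(m+2)^2}$;*

(ii) *every point of $G\setminus\operatorname{relint}K$ lies in a face of $G$ that is not lattice-free.*

**Lemma 7** *If $P$ is $\Delta$-described and $P_I\ne\emptyset$, then $P_I$ is $U$-generated for some $U$ with $\log\log U\le\log\log\Delta+2\log r$.*

**Theorem 3** *The depth of a rational polyhedron $P\subseteq\mathbb R^{m+n}$ is at most*

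(i) *$m-1$;*

(ii) *$\log\log U+3\log(m+2)+4$, if $P_I$ is $U$-generated;*

(iii) *$\log\log\Delta+5\log r+4$, if $P$ is $\Delta$-described.*

*In particular, a polyhedron of encoding size $\sigma$ has depth $O(\log\sigma)$.*

*Proof* If $P_I=\emptyset$, the depth is zero by Theorem 1(ii). Otherwise fix a finite description $\ell\le0$, $\ell\in\Lambda$, of $P_I$. Say that a relaxation $R$ *has level $e$* if, for every $\ell\in\Lambda$, the inequality $\ell\le0$ holds on $R$ over every face of $G(\ell)$ of dimension at most $e$.

By Lemma 4, split rounds lead from any relaxation of level $m$ to $P_I$. There are finitely many pairs $(\ell,G)$ with $\ell\in\Lambda$ and $G$ a nonempty face of $G(\ell)$, so the claims below can be checked one pair at a time. By Observation 3, only lattice-free faces $G$ need attention.

**Claim 1** *For large $i$, $\mathcal S^i(P)$ has level 1.*

*Proof of Claim* A lattice-free face of dimension at most one is a segment $[v,v']$ with $v$ integral and $v'-v$ primitive. Choose $a\in\mathbb Z^m$ with $a(v'-v)=1$. The split $\{x:av\le ax\le av'\}$ contains all of the segment except $v$ and $v'$ in its interior. Since $\ell\le0$ holds on $P$ over every integral point, Lemma 5 applies. ◇

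**Claim 2** *If $R$ has level $e$, then $\mathcal L(\mathcal S^i(R))$ has level $e+1$ for large $i$.*

*Proof of Claim* Let $G$ be lattice-free of dimension $e+1$. After an affine unimodular transformation, $\operatorname{aff}G=\mathbb R^{e+1}\times\{0\}$. Then $L:=G+(\{0\}\times\mathbb R^{m-e-1})$ belongs to $\mathcal I_m$, and $G\setminus\operatorname{int}L$ is the union of the proper faces of $G$. Lemma 5 applies. ◇

Claims 1 and 2 prove (i). For (ii), let $q:=((m+1)U)^{(m+2)^2}$ and $k:=\lceil\log\log q\rceil+2$. We show that the depth is at most $k+1$. By (i) we may assume $k<m$.

**Claim 3** *For large $i$, $\mathcal L(\mathcal S^i(P))$ has level $m-k$.*

*Proof of Claim* Let $G$ be a lattice-free face of dimension at most $m-k$. It is generated by the $x$-parts of some of the generators of $P_I$. Let $K$ be given by Lemma 6. Since $q\le s_k$, Theorem 2 gives $L\in\mathcal I_m$ with $G\subseteq L$ and
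$$G\setminus\operatorname{int}L=G\setminus\operatorname{relint}K.$$
By Lemma 6(ii) and Observation 3, $\ell\le0$ holds on $P$ over this set. Lemma 5 applies. ◇

We reach level $m$ by applying Claim 3 once and Claim 2 $k$ times. Since $\log((m+1)U)\le(m+2)\log U$, we have
$$k+1\le\log\log q+4\le\log\log U+3\log(m+2)+4.$$
This proves (ii), and (iii) follows by Lemma 7. Finally, a polyhedron of encoding size $\sigma$ has $m+n\le\sigma$, and it is $2^\sigma$-described once denominators are cleared. ∎

## 4 Constant rank

When the formulation itself supplies the dimensions that Theorem 2 needs, the intermediate split rounds can be dropped. We use a standard rotation argument to extend cuts from a face; see [11] for a general treatment.

**Observation 8** *Let $h(x)\ge0$ be a linear inequality valid for $P$, let $X:=\{x:h(x)=0\}$, and let $\ell$ be bounded above on $P$. If $\ell\le0$ holds on $P$ over $X\setminus\operatorname{int}L$ for some $L\in\mathcal I_m$, then it holds on $\mathcal L(P)$ over $X$.*

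*Proof* For each facet inequality $a_jx\le\beta_j$ of $L$, fix generators of $\{(x,y)\in P:a_jx\ge\beta_j\}$ if this set is nonempty. On each ray generator, the linear part of $\ell$ is nonpositive and that of $h$ is nonnegative. On each point generator, $h>0$ or $\ell\le0$. Hence $\ell-\mu h\le0$ is an $L$-cut for $P$ when $\mu$ is large. ∎

For a $\Delta$-described polyhedron we set
$$\kappa:=\log\log\Delta+8\log r+2.$$
The proofs of the next two lemmas are in Sect. 6. The first combines Theorem 2 with size estimates.

**Lemma 9** *Let $P\ne\emptyset$ be $\Delta$-described. Then $P_I$ has a finite description by inequalities $\ell\le0$ with the following properties.*

(i) *$\ell$ is bounded above on $P$.*

(ii) *Let $A\subseteq\mathbb R^m$ be either $\operatorname{aff}(\operatorname{proj}_xP)$ or an affine subspace defined by fixing some coordinates to 0 or 1. If $\dim A\le m-\kappa$, then $\ell\le0$ holds on $P$ over $A\setminus\operatorname{int}L$ for some $L\in\mathcal I_m$.*

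**Lemma 10** *For every $b\ge2$ there is $C\in\mathcal I_b$ such that every point of $[0,1]^b\setminus\operatorname{int}C$ lies in a face of $[0,1]^b$ of dimension less than $2\log b+2$.*

We call an integer variable $x_i$ *binary* if $0\le x_i\le1$ is valid for $P$.

**Theorem 4** *Let $P\subseteq\mathbb R^{m+n}$ be $\Delta$-described.*

(i) *If $\dim(\operatorname{proj}_xP)\le m-\kappa$, then $\mathcal L(P)=P_I$.*

(ii) *If at least $\kappa+2\log r+2$ integer variables are binary, then $\mathcal L^2(P)=P_I$.*

(iii) *If all integer variables are binary, then $\mathcal S(\mathcal L(P))=P_I$, whatever $m$, $n$ and $\Delta$ are.*

*Proof* We may assume $P\neq\emptyset$. It suffices to derive each inequality $\ell\le0$ of Lemma 9.

(i) Lemma 9(ii), with $A=\operatorname{aff}(\operatorname{proj}_xP)$, says that $\ell\le0$ is an $L$-cut for $P$.

(ii) Let $x_1,\dots,x_b$ be the binary variables. Consider a face $\Phi$ of $[0,1]^b$ of dimension less than $2\log b+2$, and let $A:=\operatorname{aff}\Phi\times\mathbb R^{m-b}$. Since $b\le r$, at least $\kappa$ coordinates are fixed in $A$. Let $h$ be the sum of the $x_i$ fixed to 0 and of the $1-x_i$ with $x_i$ fixed to 1. On $P$ we have $h\ge0$, with equality exactly when $x\in A$. By Lemma 9 and Observation 8, $\ell\le0$ holds on $\mathcal L(P)$ over $A$.

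This is true for every such $\Phi$. Hence, with $C$ as in Lemma 10, $\ell\le0$ is a $(C\times\mathbb R^{m-b})$-cut for $\mathcal L(P)$.

(iii) It is enough to show that $\ell\le0$ holds on $\mathcal L(P)$ over $A:=\{x:x_m=\delta\}$ for $\delta=0,1$, since the split $0\le x_m\le1$ then gives the result. This is clear if $m=1$. Otherwise let
$$K:=\Big\{x\in A:\sum_{i<m}\big|x_i-\tfrac12\big|\le\tfrac{m-1}2\Big\}.$$
This cross-polytope is lattice-free, and its vertices have denominator at most $2=s_1$. Its relative interior contains every non-integral point of $A\cap[0,1]^m$. Let $L$ be given by Theorem 2. Every point of $P$ over $A\setminus\operatorname{int}L$ has $x$ integral, and so satisfies $\ell\le0$. Observation 8 completes the proof. ∎

Part (i) shows that $\mathcal L$ is sensitive to variables that play no role in the problem. If $P$ has encoding size $\sigma$, then after adding $O(\log\sigma)$ new integer variables, all fixed to zero, one closure gives the mixed integer hull.

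## 5 Lower bounds

We need the following consequence of the finiteness theorem of Averkov et al. [4], which is derived in the proof of Theorem 3 of [15]. For each $m$ there is an integer $w\ge1$ such that every member of $\mathcal I_m$ is contained in a member $L$ of *max-facet-width* at most $w$. This notion, from [1], means that for each facet inequality $ax\le\beta$ of $L$ with $a$ primitive, $ax\ge\beta-w$ is valid for $L$. Here $\beta\in\mathbb Z$, because $L$ is integral.

In this section $n=1$. A set $G\subseteq\mathbb R^m$ is *raised* in $R\subseteq\mathbb R^{m+1}$ if $R$ contains a point $(x,y)$ with $x\in G$ and $y>0$. The next lemma follows the method of [9]; see also [6, 14].

**Lemma 11** *Let $R\subseteq\mathbb R^{m+1}$ be a polyhedron, and let $G$ be an integral polytope with $G\times\{0\}\subseteq R$. Let $\emptyset\ne X\subseteq G$ and $h>0$ satisfy $X\times\{h\}\subseteq R$. If no $L\in\mathcal I_m$ satisfies both $G\subseteq L$ and $X\subseteq\operatorname{int}L$, then $G$ is raised in $\mathcal L(R)$. If no split satisfies both, then $G$ is raised in $\mathcal S(R)$.*

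*Proof* Fix $o\in\operatorname{relint}G$ and $\delta>0$ such that $o+\delta(o-x)\in G$ for all $x\in G$. Let $h':=h/(w+1)$. We show that the point $(o,\delta h'/(1+\delta))$ satisfies every $L$-cut under consideration. Enlarging $L$, we may assume that its max-facet-width is at most $w$; splits need no enlarging.

We first find $x\in G\setminus\operatorname{int}L$ with $(x,h')\in R$. If some point of $X$ is outside $\operatorname{int}L$, we take that point. Otherwise $G\not\subseteq L$, so a vertex $v$ of $G$ satisfies $av\ge\beta+1$ for some facet inequality $ax\le\beta$ of $L$ as above. Pick $p\in X$ and let $x:=(p+wv)/(w+1)$. Then $(x,h')\in R$, and $ap\ge\beta-w$ gives $ax\ge\beta$.

The cut is valid at $(x,h')$, and also on $G\times\{0\}\subseteq R_I$. So it is valid at
$$\frac{\delta}{1+\delta}(x,h')+\frac1{1+\delta}\big(o+\delta(o-x),\,0\big)=\Big(o,\frac{\delta h'}{1+\delta}\Big).\qquad∎$$

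Our example is a chain of copies of the one in [9]. For integers $2\le d\le m$ and $N\ge s_m$, let $P_{m,d}\subseteq\mathbb R^{m+1}$ be the polytope defined by
$$\begin{aligned}
&x\ge0,\qquad 0\le y\le x_1,\qquad y\le x_2,\\
&x_1+x_j+y\le2+Nx_{j+1}&&(2\le j\le d),\\
&x_j=0&&(j>d),
\end{aligned}$$
where $x_{m+1}:=0$.

**Theorem 5** *The depth of $P_{m,d}$ is at least $d-1$. In particular, $P_{m,m}$ has depth exactly $m-1$.*

*Proof* Write $P:=P_{m,d}$. For $1\le j\le d$ let
$$G_j:=\{x:(x,0)\in P,\ x_i=0\text{ for all }i>j\}.$$

**Claim 4** *Each $G_j$ is an integral polytope, and $P_I=G_d\times\{0\}$.*

*Proof of Claim* We have $G_1=[0,2e_1]$. For $j\ge2$, the set $G_j$ is obtained from the triangle $x_1,x_j\ge0$, $x_1+x_j\le2$ by adding the variables $x_{j-1},\dots,x_2$ in this order, subject to $0\le x_i\le2-x_1+Nx_{i+1}$. The upper bound is an affine function with integer coefficients, nonnegative on the preceding polytope. The new polytope is the convex hull of the preceding one and the graph of this function, so integrality is preserved.

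Suppose that $(x,y)\in P$, with $x$ integral and $y>0$. Then $x_1,x_2\ge1$. For the largest $j$ with $x_j\ge1$ we get $x_1+x_j+y\le2$, which is impossible. ◇

**Claim 5** *If a split contains $G_j$, then its interior is disjoint from $G_j$.*

*Proof of Claim* Let the split be $\beta\le ax\le\beta+1$. Since $G_j$ contains $0$ and $2e_i$ for $i\le j$, we have $a_i=0$ for $i\le j$. Thus $ax=0$ on $G_j$. ◇

**Claim 6** *If $j\ge2$ and $L\in\mathcal I_m$ contains $G_j$, then $\operatorname{int}L$ is disjoint from $G_{j-1}$.*

*Proof of Claim* For $2\le i<j$, the polytope $G_j$ contains $2e_{i+1}$ and $2e_{i+1}+Ne_i$. Let $E$ be the linear span of $e_2,\dots,e_{j-1}$. Repeated application of Lemma 1 gives $L+E\in\mathcal I_m$.

The polyhedron $L+E$ contains the strip $[0,2e_1]+E$, and this strip contains $G_{j-1}$. If the interior of $L+E$ met the strip, it would contain the whole relative interior of the strip, including the integral point $e_1$. ◇

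The point $(\frac12e_1+\frac12e_2,\frac12)$ shows that $G_2$ is raised in $P$. Let $R$ be a relaxation in which $G_j$ is raised, as shown by a point $(p,h)$. We apply Lemma 11 with $X=\{p\}$. By Claim 5, $G_j$ is raised in $\mathcal S(R)$. If $j<d$, then by Claim 6, $G_{j+1}$ is raised in $\mathcal L(R)$.

Therefore, after any sequence of closures with $t\le d-2$ applications of $\mathcal L$, the set $G_{t+2}$ is raised. By Claim 4, $P_I$ has not been reached. The last assertion follows from Theorem 3(i). ∎

We now compare these examples with the upper bounds, taking $N=s_m$.

*Encoding size.* By (2), $P_{m,m}$ has encoding size $O(m2^m)$. Together with Theorem 3, this shows that the largest depth among polyhedra of size at most $\sigma$ is $\Theta(\log\sigma)$.

*The lower bound in (1).* Let $d:=\min\{m,\lfloor\log\log\Delta\rfloor+1\}$, and assume $d\ge2$. By (2), $P_{d,d}$ is $\Delta$-described. It remains to see that adding an unconstrained integer variable $u$ does not reduce the depth.

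Let $R$ be a relaxation. An $L$-cut for $R\times\mathbb R$ is valid for $R_I\times\mathbb R\ne\emptyset$, so it does not involve $u$. If a facet inequality of $L$ involves $u$, then every line in direction $u$ leaves $\operatorname{int}L$, and the cut is valid for $R$. Otherwise $L=L'\times\mathbb R$, and the cut is an $L'$-cut for $R$. Hence $\mathcal L(R\times\mathbb R)\supseteq\mathcal L(R)\times\mathbb R$, and likewise for $\mathcal S$. Since both closures are monotone, the assertion follows.

*The thresholds in Theorem 4.* The polytope $P_{k+3,3}$ satisfies $k$ independent equations in the integer variables, has $\log\log\Delta\le k+2$, and has rank at least two. The polytope $P_{k+4,4}$ has $k$ binary variables, has $\log\log\Delta\le k+3$, and has rank at least three. For these data the thresholds in Theorem 4(i) and (ii) are $k+O(\log k)$, so their leading term is optimal.

Finally, Theorem 4(iii) cannot be improved to one round for any $m\ge2$. For $m=2$ this is essentially the example in [15]. Let
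$$P:=\Big\{(x,y):x\in[0,1]^m,\ 0\le y\le\tfrac m2-\sum_i\big|x_i-\tfrac12\big|\Big\},$$
so that $P_I=[0,1]^m\times\{0\}$. Let $X$ be the set of midpoints of the edges of the cube. Then $X\times\{\frac12\}\subseteq P$.

Suppose that $L\in\mathcal I_m$ contains the cube and that $X\subseteq\operatorname{int}L$. Each $v\in\{0,1\}^m$ lies on a facet $ax\le av$ of $L$. The midpoints next to $v$ force $a_i<0$ when $v_i=0$, and $a_i>0$ when $v_i=1$. This inequality then excludes every other integral point whose nearest vertex of the cube is $v$. As $L$ is integral, $L=[0,1]^m$, contradicting $X\subseteq\operatorname{int}L$. Lemma 11 gives $\mathcal L(P)\ne P_I$.

## 6 Proofs of technical lemmas

The first proof uses the product-sum inequalities of Averkov [2]. As in [3], we derive them for an extremal interior point, although our choice of point differs. We then compare with the Sylvester sequence by an argument of Soundararajan [23].

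*Proof of Lemma 1* Let $\bar L\subseteq\mathbb R^{m-1}$ and $v_0$ be the projections of $L$ and $p$ along $e_i$. Since $\bar L$ is integral, we only need to show that it is lattice-free. Suppose that it is not. We will find an integral point
$$z=\beta_0v_0+(1-\beta_0)u\in\operatorname{int}\bar L,\qquad u\in\bar L,\qquad \frac1{s_m-1}\le\beta_0\le1.\tag{3}$$
The fiber of $L$ over $z$ then has length at least $\beta_0s_m>1$. By the fiber rule, $\operatorname{int}L$ contains an integral point, a contradiction.

Let $z_0\in\operatorname{int}\bar L$ be integral. If $z_0=v_0$, then (3) holds with $\beta_0=1$. Otherwise write $z_0$ as a convex combination of finitely many integral points of $\bar L$, with positive weight on $v_0$. The polytope of all convex representations of $z_0$ by these points has a vertex with positive weight on $v_0$, and the support of this vertex is affinely independent. So $z_0$ is in the relative interior of an integral simplex $\Sigma\subseteq\bar L$ with vertices $v_0,\dots,v_d$, where $1\le d\le m-1$. It follows that $\operatorname{relint}\Sigma\subseteq\operatorname{int}\bar L$.

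Among the integral points $z\in\operatorname{relint}\Sigma$, choose one whose barycentric coordinates $\beta_0,\dots,\beta_d$ maximize $\beta_0$. Order the other vertices so that $\beta_1\ge\dots\ge\beta_d$. We claim that
$$\prod_{j=1}^t\beta_j\le1-\sum_{j=1}^t\beta_j\qquad(1\le t\le d).\tag{4}$$
The open parallelepiped
$$\{\xi\in\mathbb R^t:|\xi_j-\beta_j(\xi_1+\dots+\xi_t)|<\beta_j\text{ for }j=1,\dots,t\}$$
has volume $2^t\prod_{j=1}^t\beta_j\big/\big(1-\sum_{j=1}^t\beta_j\big)$. If (4) fails, it contains a nonzero integral vector $\xi$ by Minkowski's theorem. The sum $M:=\sum_j\xi_j$ is nonzero, since otherwise all $|\xi_j|<1$. By symmetry assume $M>0$.

The integral point $(M+1)z-\sum_{j=1}^t\xi_jv_j$ has barycentric coordinates $(M+1)\beta_j-\xi_j>0$ for $1\le j\le t$, and $(M+1)\beta_j$ for the other indices. This contradicts the maximality of $\beta_0$, and proves (4).

Next we show that $\sum_{j=1}^t\beta_j\le\sum_{j=1}^t1/s_j$ for all $t\le d$. Suppose that $t$ is the first index for which this fails, and let $\rho_j:=s_j\beta_j$. By (4) and (2), $\prod_{j=1}^t\rho_j<1$. Let $l\le t$ be the largest index with $\prod_{j=l}^t\rho_j<1$. Then $\prod_{j=l}^{t'}\rho_j<1$ whenever $l\le t'\le t$. Hence
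$$\sum_{j=l}^t\Big(\frac1{s_j}-\beta_j\Big)=\sum_{j=l}^t\beta_j\Big(\frac1{\rho_j}-1\Big)\ge\sum_{j=l}^t\beta_j\ln\frac1{\rho_j}\ge0.$$
The last step is summation by parts: the $\beta_j$ are positive and nonincreasing, and the partial sums of the logarithms are positive. Adding the inequality for $l-1$ contradicts the choice of $t$.

Taking $t=d$ and using (2), we obtain $\beta_0\ge1/(s_{d+1}-1)\ge1/(s_m-1)$. This gives (3). ∎

The size estimates rest on the following consequence of Cramer's rule and polarity; see [22, Sect. 10.2].

(∗) If a cone in dimension at most $D$ is defined by integral inequalities with entries of absolute value at most $H\geq1$, then it is generated by integral vectors with entries of absolute value at most $(DH)^D$. The same holds with inequalities and generators interchanged.

We apply (∗) to a nonempty polyhedron through its homogenization. A point generator $v$ of denominator $q$ is represented by $(qv,q)$, and an integral ray generator $u$ by $(u,0)$.

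*Proof of Lemma 6* Let $D:=m+1$ and $A:=\operatorname{aff}G$. By (∗), $G$ has an integral description with entries bounded by $(DU)^D$. Its implicit equalities define $A$. Let $a_jx\le\beta_j$, $j\in J$, be the remaining inequalities.

Let $F$ be a face of $G$ that is not lattice-free. It is a proper face, so it is obtained by turning between 1 and $m$ of these inequalities into equations. Their sum $a_Fx\le\beta_F$ is valid for $G$, and is tight on $G$ exactly at $F$. Define
$$K:=\{x\in A:\ a_jx\le\beta_j+1\text{ for }j\in J,\ \ a_Fx\le\beta_F\text{ for all such }F\}.$$
Then $G\subseteq K$. Points of $\operatorname{relint}G$ satisfy all these inequalities strictly, so $\operatorname{relint}K$ is the set of points of $A$ that do. This gives (ii).

An integral point $z\in\operatorname{relint}K$ would satisfy $a_jz\le\beta_j$ for all $j$, and so lie in $G$. The face $F$ with $z\in\operatorname{relint}F$ would not be lattice-free, and $a_Fz=\beta_F$, a contradiction. Thus $K$ is lattice-free.

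The entries in the description of $K$ are bounded by $D(DU)^D$. By (∗), $K$ has generators with denominators at most $(D^2(DU)^D)^D\le(DU)^{(m+2)^2}$. ∎

*Proof of Lemmas 7 and 9* Let $D:=m+n+2$, $H_0:=\lfloor\Delta\rfloor$ and $H_{t+1}:=(DH_t)^{D+1}$. Since $\log(DH_0)\le r\log\Delta$ and $\log(DH_{t+1})\le r\log(DH_t)$,
$$\log\log H_t\le\log\log\Delta+(t+1)\log r.\tag{5}$$
We say that integral inequalities or homogenized generators have *order $t$* if their entries are bounded by $H_t$ in absolute value. By (∗), passing between the two kinds of description raises the order by at most one.

The polyhedron $P$ has homogenized generators with entries bounded by $(DH_0)^D$. Let $W$ be the corresponding set of ray generators. By Carathéodory's theorem, any point of $P\cap(\mathbb Z^m\times\mathbb R^n)$ has a representation that uses at most $m+n$ elements of $W$. Removing the integer parts of their coefficients leaves a point of the same set in $[-H_1,H_1]^{m+n}$. Hence, if $P_I\ne\emptyset$, it is the sum of $\operatorname{cone}W$ and the convex hull of the polytopes
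$$\{(x,y)\in P:x=\bar x,\ \|y\|_\infty\le H_1\},\qquad\bar x\in\mathbb Z^m\cap[-H_1,H_1]^m.$$
So $P_I$ is $H_1$-generated, and (5) gives Lemma 7.

These polytopes have inequalities of order 1. Therefore $P_I$ has generators of order 2, and a description by inequalities $\ell\le0$ of order 3. Each such $\ell$ is bounded above on $P$, because $P$ and $P_I$ have the same recession cone. If $P_I=\emptyset$, we use the single function $\ell\equiv1$. This gives Lemma 9(i).

To prove Lemma 9(ii), fix $\ell$ and consider
$$T:=\{(x,\tau)\in\mathbb R^{m+1}:\tau\le\ell(x,y)\text{ for some }y\text{ with }(x,y)\in P\}.$$
This polyhedron is generated by the images of the generators of $P$ and the ray $(0,-1)$, which have order 4. So it has a description $a_jx+\alpha_j\tau\le\beta_j$ of order 5, with all $\alpha_j\ge0$. The set $Q:=\operatorname{proj}_x\{(x,y)\in P:\ell(x,y)>0\}$ contains no integral point, and
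$$Q=\{x:\ a_jx<\beta_j\text{ if }\alpha_j>0,\ \ a_jx\le\beta_j\text{ if }\alpha_j=0\}.$$
Let $\beta'_j:=\beta_j$ if $\alpha_j>0$, and $\beta_j':=\beta_j+1$ otherwise. The open set $O:=\{x:a_jx<\beta'_j\text{ for all }j\}$ contains $Q$ and still has no integral point. It suffices to find $L\in\mathcal I_m$ with $O\cap A\subseteq\operatorname{int}L$.

If $O\cap A=\emptyset$, any split will do. If $A$ has no integral point, then it lies in the interior of a split [22, Corollary 4.1a]. In the remaining case,
$$K:=\{x\in A:a_jx\le\beta_j'\text{ for all }j\}$$
has affine hull $A$ and relative interior $O\cap A$, so it is lattice-free. Both kinds of subspace $A$ have equations of order 2. Hence $K$ has inequalities of order 6 and generators of order 7. With $k:=m-\dim A$, (5) gives $k\ge\kappa\ge\log\log H_7+2$, and so $s_k\ge H_7$ by (2). Theorem 2 provides $L$. ∎

*Proof of Lemma 10* Call $v\in\{0,1\}^b$ even or odd according to the parity of $\sum_iv_i$. For each even $v$ choose a coordinate $i(v)$, and let $v'$ be the neighbor of $v$ in that direction. Define
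$$C:=\operatorname{conv}\big([0,1]^b\cup\{2v-v':v\text{ even}\}\big).$$

We first show that $C$ is lattice-free for every choice of the coordinates. Since $C\subseteq[-1,2]^b$, it suffices to show that each $u\in\{0,1\}^b$ is on its boundary. Let $\delta_i(x):=x_i$ if $u_i=0$, and $\delta_i(x):=1-x_i$ if $u_i=1$. Let $h:=\sum_i\delta_i$ if $u$ is odd, and $h:=\sum_{i\ne i(u)}\delta_i$ if $u$ is even.

The function $h$ is nonconstant, is nonnegative on the cube, and vanishes at $u$. For even $v\ne u$ we have $h(v)\ge1$, because distinct even vertices differ in at least two coordinates. Thus $h(2v-v')\ge h(v)-1\ge0$. If $u$ is even, then also $h(2u-u')=0$. So $h\ge0$ supports $C$ at $u$, and $C\in\mathcal I_b$.

Call a face $\Phi$ of the cube *stable* if $v'\in\Phi$ for every even $v\in\Phi$. Let $x\in[0,1]^b\setminus\operatorname{int}C$, and let $g$ be a nonconstant affine function that is nonnegative on $C$ and vanishes at $x$. Its zeros in the cube form a proper face $\Phi$ containing $x$. For even $v\in\Phi$ we have $0\le g(2v-v')=-g(v')$, so $v'\in\Phi$. Thus $x$ lies in a stable proper face.

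Now choose the coordinates $i(v)$ independently and uniformly at random. A face of codimension $c\ge1$ and dimension at least $2\log b+2$ has at least $2b^2$ even vertices. It is therefore stable with probability at most $(1-c/b)^{2b^2}\le e^{-2bc}$. There are at most $(2b)^c$ faces of codimension $c$, and $\sum_{c\ge1}(2be^{-2b})^c<1$. So for some choice no such face is stable. ∎

## References

1. Andersen, K., Louveaux, Q., Weismantel, R.: An analysis of mixed integer linear sets based on lattice point free convex sets. Math. Oper. Res. 35, 233–256 (2010)
2. Averkov, G.: On the size of lattice simplices with a single interior lattice point. SIAM J. Discrete Math. 26, 515–526 (2012)
3. Averkov, G., Krümpelmann, J., Nill, B.: Lattice simplices with a fixed positive number of interior lattice points: a nearly optimal volume bound. arXiv:1710.08646 (2017)
4. Averkov, G., Wagner, C., Weismantel, R.: Maximal lattice-free polyhedra: finiteness and an explicit description in dimension three. Math. Oper. Res. 36, 721–742 (2011)
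5. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. 58, 295–324 (1993)
6. Basu, A., Cornuéjols, G., Margot, F.: Intersection cuts with infinite split rank. Math. Oper. Res. 37, 21–40 (2012)
7. Bhardwaj, A., Narayanan, V.: A polynomial bound on split rank. arXiv:2611.16231 (2026)
8. Codenotti, G., Santos, F.: Hollow polytopes of large width. arXiv:1812.00916 (2018)
9. Cook, W.J., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. 47, 155–174 (1990)
10. Cornuéjols, G., Li, Y.: On the rank of mixed 0,1 polyhedra. Math. Program. 91, 391–397 (2002)
11. Cornuéjols, G., Patil, V.: A hereditary property of cutting plane procedures. arXiv:2609.02038 (2026)
12. Dash, S., Dobbs, N.B., Günlük, O., Nowicki, T.J., Świrszcz, G.M.: Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. Math. Program. 145, 483–508 (2014)
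13. Dash, S., Dubey, Y.: On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344 (2021)
14. Del Pia, A.: On the rank of disjunctive cuts. Math. Oper. Res. 37, 372–378 (2012)
15. Del Pia, A., Weismantel, R.: On convergence in mixed integer programming. Math. Program. 135, 397–412 (2012)
16. Dey, S.S., Louveaux, Q.: Split rank of triangle and quadrilateral inequalities. Math. Oper. Res. 36, 432–461 (2011)
17. Haase, C., Melnikov, I.V.: The reflexive dimension of a lattice polytope. Ann. Comb. 10, 211–217 (2006)
18. Jörg, M.: $k$-disjunctive cuts and cutting plane algorithms for general mixed integer linear programs. Ph.D. Thesis, Technische Universität München (2008)
19. Nill, B., Ziegler, G.M.: Projecting lattice polytopes without interior lattice points. Math. Oper. Res. 36, 462–467 (2011)
20. Owen, J.H., Mehrotra, S.: A disjunctive cutting plane procedure for general mixed integer linear programs. Math. Program. 89, 437–448 (2001)
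21. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
22. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
23. Soundararajan, K.: Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247 (2005)
24. Zaks, J., Perles, M.A., Wills, J.M.: On lattice polytopes having interior lattice points. Elem. Math. 37, 44–46 (1982)
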